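\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\vgp}{v^{\mathrm{GP}}}
\newcommand{\vnet}{v^{\mathrm{net}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{No Gaussian process prior makes LS-SVR\\ both calibrated and uniformly consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least Squares Support Vector Regression (LS-SVR) can be read as a Gaussian process (GP) or as a Bayesian RBF network with a data-dependent prior. We show that the two readings give asymptotically the same error bars exactly when the GP is calibrated, meaning that its pointwise credible intervals attain their nominal frequentist coverage, uniformly in the test point. Our main theorem is that calibration is incompatible with uniform consistency for continuous regression functions. This holds for every continuous kernel and every input distribution with infinite compact support. It follows from a logarithmic trade-off between the two properties, which is sharp up to a constant factor. For radial kernels the incompatibility holds at each single interior point, even when the prior changes with the sample size. Each property is attainable alone: the Gaussian kernel is calibrated, and spline kernels are consistent. The network with a spline kernel has both.
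\end{abstract}

\section{Introduction}

Regularized least squares in a reproducing kernel Hilbert space has had a Bayesian reading since the work of Kimeldorf and Wahba \cite{kw}. In machine learning the method is called kernel ridge regression (KRR) or, when an unpenalized bias is added, Least Squares Support Vector Regression (LS-SVR) \cite{suykens}. Its prediction is the posterior mean of a Gaussian process (GP) \cite{rw}. A main attraction of this reading is that the posterior supplies error bars.

Mesquita, Freitas, Gomes and Mattos \cite{mfgm} found a second reading. They obtain LS-SVR as a limit of maximum a posteriori (MAP) estimates in a radial basis function (RBF) network whose prior depends on the data. They propose the network posterior as a measure of predictive uncertainty, and they discuss whether matching formulas amount to equivalent models. One prediction thus comes with two error bars. We will see that the network variance is asymptotically the sampling variance of the prediction. Hence the two readings agree precisely when the 95\% credible intervals of the GP are 95\% confidence intervals.

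The latter question has been studied one family of priors at a time. Cox \cite{cox} and Freedman \cite{freedman} showed that the Bernstein--von Mises theorem fails for Gaussian priors with polynomially decaying eigenvalues, and Castillo and Nickl \cite{cn} recovered it in weaker norms. Linear functionals in sequence models are treated in \cite{kvv}, by comparing the posterior and sampling variances, and pointwise intervals for Brownian motion in \cite{sv}. The closest work is that of Yang, Bhattacharya and Pati \cite{ybp}. For bounded eigenfunctions and polynomially decaying eigenvalues, they prove that the pointwise coverage at smooth targets tends to a number strictly between the nominal level and one, for instance $0.976$. The excess shrinks as the prior becomes smoother. This leaves open whether some other kernel removes it at no cost.

We prove that there is always a cost, and it is paid by the prediction itself (Fig.~\ref{fig}).
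\begin{itemize}
\item For any fixed continuous kernel of infinite rank, calibration forces the posterior mean to be unbounded for a generic continuous regression function. If the smoother has Lebesgue constants at most $\Lambda$, then the sampling variance falls short of the posterior variance by a fraction of at least $e^{-32\Lambda}/15$, asymptotically along some sequence of sample sizes and test points (Theorem~\ref{t:main}).
\item For radial kernels, calibration at one interior point excludes consistency at that point. The bandwidth, the regularization and the shape of the kernel may all depend on the sample size (Theorem~\ref{t:radial}).
\item Calibrated priors exist. The Gaussian kernel is one, in every dimension and up to the boundary (Theorem~\ref{t:gauss}). After rescaling, its coverage is asymptotically exact uniformly over Sobolev balls.
\end{itemize}

The first proof takes its idea from the theory of orthogonal series. Olevskii \cite{olevskii} and Bochkarev \cite{bochkarev} proved logarithmic lower bounds for the Lebesgue functions of uniformly bounded orthonormal systems, and Kashin \cite{kashin} related such bounds to Gagliardo--Nirenberg inequalities. The eigenfunctions of a general kernel are not uniformly bounded. We remove that hypothesis by giving each test point its own clock, its posterior variance, and by using a weighted inequality whose two terms are exchanged by the symmetry of the kernel.

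For the Gaussian kernel, Sollich and Williams \cite{sw} observed that on an unbounded domain the equivalent kernel resembles an ideal low-pass filter. Our second proof shows that calibration forces this shape on every radial kernel. More recently, Karvonen and Oates \cite{ko} documented the overconfidence of the Gaussian kernel when its analyticity assumption is wrong, and Hou and Li \cite{hl} obtained uniform rates for KRR over H\"older classes. We know of no earlier result that sets calibration against consistency for all Gaussian priors.

We first recall the models, then prove the theorems and discuss their scope. Two examples at the end address sharpness.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\node (l) at (0,0) {LS-SVR};
\node (n) at (0,1.7) {RBF network};
\node (g) at (5,0) {GP};
\draw[->] (n) -- node[left]{\scriptsize MAP \cite{mfgm}} (l);
\draw[->] (g) -- node[below]{\scriptsize posterior mean \cite{rw}} (l);
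\draw[<->,dashed] (n) -- node[above right,align=left,font=\scriptsize]
{same error bars only if uniform\\ consistency fails (Corollary 1)} (g);
\end{tikzpicture}
\caption{Two Bayesian readings of one predictor.}
\label{fig}
\end{figure}

\section{Preliminaries}

Let $\X$ be an infinite compact metric space and $\mu$ a Borel probability measure with support $\X$. We observe $y_i=f(x_i)+\xi_i$ for $1\le i\le N$, where all $x_i\sim\mu$ and $\xi_i\sim\mathcal N(0,1)$ are independent. The kernel $k$ is continuous and positive semidefinite, with reproducing kernel Hilbert space $H$. The regularization parameter is $\gamma>0$, and $\lambda=1/(\gamma N)$.

\subsection{LS-SVR and its two posteriors in a nutshell}

Put $\HH=\{b+g: b\in\R,\ g\in H\}$ and $J(h)=\min\{\|g\|_H^2:h=b+g\}$. Write $J(\cdot,\cdot)$ for the associated bilinear form, and
\[
\ip gh_N=\frac1N\sum_{i=1}^N g(x_i)h(x_i),\qquad
\ip gh_{N,\lambda}=\ip gh_N+\lambda J(g,h).
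\]
The LS-SVR estimate $\hat f_N$ minimizes $N^{-1}\sum_i(y_i-h(x_i))^2+\lambda J(h)$ over $\HH$. For a test point $x$, let $\hat u\in\HH$ represent evaluation at $x$ in the inner product $\ip\cdot\cdot_{N,\lambda}$. Then
\begin{equation}\label{e:rep}
\hat f_N(x)=\frac1N\sum_i\hat u(x_i)y_i,\qquad
h(x)-\ip{\hat u}h_N=\lambda J(\hat u,h)\quad(h\in\HH).
\end{equation}
Given the inputs, $\hat f_N(x)$ is normal with mean $\ip{\hat u}f_N$ and variance $\|\hat u\|_N^2/N$.

The GP prior is $f=b+g$, where $b$ is flat and $g$ is a measurable centred Gaussian process with covariance $\gamma k$. If a finite signed measure $\nu$ satisfies $\int h\,d\nu=J(v,h)$ for all $h\in\HH$, then under this prior
\begin{equation}\label{e:prior}
\textstyle\int f\,d\nu\sim\mathcal N(0,\gamma J(v)).
\end{equation}
The posterior of $f(x)$ is normal with mean $\hat f_N(x)$. Its variance is the mean squared prediction error under the prior, which by \eqref{e:rep} and \eqref{e:prior} is
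\[
\vgp(x)=\big(\|\hat u\|_N^2+\lambda J(\hat u)\big)/N .
\]

The network is $b+\sum_i\alpha_ik(\cdot,x_i)$. Let
\[
\Psi=\begin{bmatrix}0&\bm 1^\top\\ \bm 1&\Omega+\gamma^{-1}I\end{bmatrix},\qquad \Omega_{ij}=k(x_i,x_j).
\]
As the parameter $\epsilon$ of \cite{mfgm} tends to zero, the posterior of $(b,\bm\alpha)$ constructed there tends to the normal law centred at the LS-SVR solution with covariance $\Psi^{-2}$. We take this limit as the definition of the network posterior, for any kernel. (The underlying prior is improper for small $\epsilon$.) The variance of the output at $x$ is
\begin{equation}\label{e:net}
\vnet(x)=w_0^2+\|\bm w\|^2,\qquad\text{where }
\Psi\begin{bmatrix}w_0\\ \bm w\end{bmatrix}=\begin{bmatrix}1\\ (k(x,x_i))_i\end{bmatrix}.
\end{equation}
Since $\hat f_N(x)=\bm w^\top\bm y$ for all $\bm y$, we have $w_i=\hat u(x_i)/N$ for $i\geq1$.

\subsection{Equivalent kernels in a nutshell}

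Apply Mercer's theorem to the kernel $k$ centred with respect to $\mu$. It gives continuous functions $\phi_0=1,\phi_1,\dots$, orthonormal in $L^2(\mu)$, and numbers $\kappa_1,\kappa_2,\ldots>0$ such that
\[
J\Big(\sum_{j\ge0}h_j\phi_j\Big)=\sum_{j\ge1}\frac{h_j^2}{\kappa_j},\qquad
\eta_m:=\sup_x\sum_{j>m}\kappa_j\phi_j(x)^2\longrightarrow0 .
\]
The inner product $\ip gh_\lambda=\ip gh_\mu+\lambda J(g,h)$ on $\HH$ has the orthonormal basis $\sqrt{s_j}\phi_j$, where $s_0=1$ and $s_j=\kappa_j/(\kappa_j+\lambda)$. Its reproducing kernel is the \emph{equivalent kernel} \cite{rw,ybp}
\[
S_N(x,y)=\sum_js_j\phi_j(x)\phi_j(y).
\]
We also write $S_N$ for the integral operator with this kernel. With $u=S_N(x,\cdot)$, define
\begin{gather*}
D_N(x)=u(x)=\|u\|_\lambda^2\ge1,\qquad \bar D_N=\sup_xD_N(x),\\
\delta_N(x)=\frac{\lambda J(u)}{D_N(x)}=1-\frac{\|u\|_\mu^2}{D_N(x)},\qquad
\Lambda_N=\sup_x\int|S_N(x,y)|\,d\mu(y).
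\end{gather*}
The \emph{Lebesgue constant} $\Lambda_N$ is the norm of $S_N$ on $C(\X)$. We drop $N$ and $x$ when they are clear. There are two regimes:
\begin{itemize}
\item[(F)] \emph{Fixed prior.} The pair $(k,\gamma)$ does not depend on $N$. We put
\[
\delta^*=\limsup_N\sup_x\delta_N(x),\qquad \Lambda^*=\limsup_N\Lambda_N .
\]
\item[(T)] \emph{Tuned prior.} The pairs $(k_N,\gamma_N)$ form any deterministic sequence with $\bar D_N\log N=o(N)$.
\end{itemize}

\section{Main result}

We begin with the two properties to be compared. Let $\Phi$ be the standard normal distribution function and $q=\Phi^{-1}(0.975)$. Any other level works equally well.

\begin{definition}[Calibration and consistency]
The coverage at $x$ under the regression function $f$ is
\[
\cov_N(f,x)=\PP\Big(|\hat f_N(x)-f(x)|\le q\sqrt{\vgp(x)}\Big).
\]
The GP is \emph{calibrated at $f$} if $\sup_x|\cov_N(f,x)-0.95|\to0$. It is \emph{uniformly consistent} if $\|\hat f_N-f\|_\infty\to0$ in probability for every $f\in C(\X)$. It is \emph{consistent at $x$} if $\hat f_N(x)\to f(x)$ in probability for every $f\in C(\X)$.
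\end{definition}

The first two lemmas express these properties through $S_N$. In both, the test point may depend deterministically on $N$, so the conclusions are uniform in $x$.

\begin{lemma}\label{l:sample}
Assume (F) or (T).
\begin{itemize}
\item[(a)] We have $\|\hat u-u\|_{N,\lambda}^2=o_P(D)$, and
\[
\frac{\|\hat u\|_N^2}D=1-\delta+o_P(1),\quad
\frac{\lambda J(\hat u)}D=\delta+o_P(1),\quad
\frac{N\vgp}D=1+o_P(1).
\]
\item[(b)] If $\bar D^2=o(N)$, then $\|\hat f_N-S_Nf\|_\infty=o_P(1)$ for every $f\in C(\X)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both $u$ and $\hat u$ represent evaluation at $x$, so
\[
\ip{\hat u-u}h_{N,\lambda}=\ip uh_\mu-\ip uh_N=\sum_jh_jZ_j,
\]
where $Z_j=\ip u{\phi_j}_\mu-\ip u{\phi_j}_N$ and $\E Z_j^2\le N^{-1}\int u^2\phi_j^2\,d\mu$.

In regime (T) we use the matrix Bernstein inequality \cite[Theorem 7.7.1]{tropp}. It states that if $X_i\preceq LI$ are independent centred symmetric matrices, $\sum\E X_i^2\preceq V$, $v=\|V\|$ and $t\ge\sqrt v+L/3$, then
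\[
\PP\Big(\lambda_{\max}\Big(\sum X_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}v\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
\]
Let $z_i=(\sqrt{s_j}\phi_j(x_i))_j$ and $\Sigma=\operatorname{diag}(s_j)$. Apply the inequality to the finite sections of $X_i=(\Sigma-z_iz_i^\top)/N$, with $L=1/N$, $V=\bar D\Sigma/N$ and $t=1/2$. With probability at least $1-4\bar De^{-N/(10\bar D)}\to1$,
\begin{equation}\label{e:norms}
\|h\|_\lambda^2\le2\|h\|_{N,\lambda}^2\quad\text{for all }h\in\HH .
\end{equation}
On this event $\|\hat u-u\|_{N,\lambda}^2\le2\sum_js_jZ_j^2$. The last sum has mean at most $\bar DD/N=o(D)$.

In regime (F), put $\kappa_0=1$ and
\[
\varepsilon_N^2=\sum_{j,l\ge0}\kappa_j\kappa_l\big(\ip{\phi_j}{\phi_l}_N-\ip{\phi_j}{\phi_l}_\mu\big)^2 .
\]
Then $\E\varepsilon_N^2=O(1/N)$ and $\|h\|_\mu^2\le\|h\|_N^2+\varepsilon_N(\|h\|_\mu^2+J(h))$. Hence $\|h\|_\mu^2\le O_P(\sqrt N)\|h\|_{N,\lambda}^2$ uniformly in $h$. Splitting $\sum h_jZ_j$ at a fixed index $m$ gives
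\[
\|\hat u-u\|_{N,\lambda}^2\le O_P(\sqrt N)\sum_{j\le m}Z_j^2+\frac2\lambda\sum_{j>m}\kappa_jZ_j^2 .
\]
The first term is $O_P(D/\sqrt N)$, and the second has mean at most $2\gamma\eta_mD$. Since $m$ is arbitrary, the left side is $o_P(D)$. Also $\bar D\le\sum_{j\le m}\|\phi_j\|_\infty^2+\gamma N\eta_m$, so $\bar D=o(N)$ in this regime too.

In both regimes $u^2\le D\bar D$, so $\|u\|_N^2$ has mean $(1-\delta)D$ and variance at most $D^2\bar D/N=o(D^2)$. The remaining claims follow by the triangle inequality.

(b) Let $\bar f=S_Nf$, so that $\lambda J(\bar f,h)=\ip{f-\bar f}h_\mu$. Then
\[
\ip{\hat f_N-\bar f}h_{N,\lambda}=\frac1N\sum_i(y_i-\bar f(x_i))h(x_i)-\ip{f-\bar f}h_\mu .
\]
The right side is a centred functional of $h$. Evaluating it on the basis $\sqrt{s_j}\phi_j$ shows that its squared norm, dual to $\|\cdot\|_\lambda$, has mean at most $\bar D(1+\|f\|_\mu^2)/N$. The hypothesis implies (T), so \eqref{e:norms} gives $\|\hat f_N-\bar f\|_\infty^2\le\bar D\|\hat f_N-\bar f\|_\lambda^2=O_P(\bar D^2/N)$.
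\end{proof}

\begin{lemma}\label{l:cover}
Assume (F).
\begin{itemize}
\item[(a)] For every $f\in\HH$ we have $\ip{\hat u}f_N-f(x)=o_P(\sqrt{D/N})$ and
\[
\cov_N(f,x)=2\Phi\Big(q\big/\sqrt{1-\delta_N(x)}\Big)-1+o(1).
\]
\item[(b)] $\vnet(x)/\vgp(x)=1-\delta_N(x)+o_P(1)$.
\item[(c)] If $\delta^*>0$, the set of $f$ at which the GP is calibrated has prior measure zero.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\lambda J(u,f)=\sum_{j\ge1}(1-s_j)f_j\phi_j(x)$. By Cauchy--Schwarz and dominated convergence,
\[
(\lambda J(u,f))^2\le\lambda D\sum_{j\ge1}(1-s_j)f_j^2/\kappa_j=o(\lambda D).
\]
Also $|\lambda J(\hat u-u,f)|\le\sqrt{\lambda J(f)}\,\|\hat u-u\|_{N,\lambda}=o_P(\sqrt{\lambda D})$. By \eqref{e:rep} this proves the first claim. Given the inputs, $(\hat f_N(x)-f(x))/\sqrt{\vgp}$ is therefore normal with mean $o_P(1)$ and variance $1-\delta+o_P(1)$, which proves the second.

(b) Let $\bar k_N=N^{-1}\sum_ik(\cdot,x_i)$. Averaging the last $N$ equations of the system in \eqref{e:net} and using $\sum_{i\ge1}w_i=1$ gives
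\[
w_0=\bar k_N(x)-\ip{\hat u}{\bar k_N}_N-\lambda=\lambda J(\hat u,\bar k_N)-\lambda .
\]
The function $\bar k_N$ converges in $H$, in probability, to $\bar k=\int k(\cdot,y)\,d\mu(y)$. Apply (a) to $\bar k$ and Cauchy--Schwarz to $\bar k_N-\bar k$. This gives $w_0^2=o_P(D/N)$, and Lemma~\ref{l:sample} finishes the proof.

(c) Choose a subsequence and test points along which $\delta_N(x)\to\delta^*$. Put $B_N=(f(x)-\ip uf_\mu)\sqrt{N/D}$. By \eqref{e:prior}, $B_N\sim\mathcal N(0,\delta_N(x))$ under the prior. Given the inputs, $\ip{\hat u}f_N-\ip uf_\mu$ has prior variance $\lambda J(\hat u-u)/N=o_P(D/N)$. Thus $\cov_N(f,x)-\psi(B_N)\to0$ in prior probability, where
\[
\psi(t)=\PP\big(|t+\sqrt{1-\delta^*}Z|\le q\big),\qquad Z\sim\mathcal N(0,1).
\]
(None of these quantities depends on the flat component $b$.) So $\cov_N(f,x)$ converges in law to $\psi(\sqrt{\delta^*}Z)$. This law has no atom at $0.95$, because $\psi$ is strictly decreasing in $|t|$ if $\delta^*<1$ and takes only the values $0$ and $1$ if $\delta^*=1$. Fatou's lemma gives the claim.
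\end{proof}

Thus calibration at one $f\in\HH$, calibration at every $f\in\HH$, and asymptotic agreement of the two posterior variances are each equivalent to $\delta^*=0$. The next lemma is the analytic tool that links $\delta^*$ to $\Lambda^*$. Its proof uses Hedberg's device \cite{hedberg} of balancing a size bound against a maximal function.

\begin{lemma}\label{l:interp}
For every real $C^1$ function $F$ on a compact interval $I$,
\[
\iint_{I^2}\frac{(F(v)-F(v'))^2}{(v-v')^2}\,dv\,dv'\le32\int_I|F|\,\big(1+(F')^2\big)\,dv .
\]
\end{lemma}

\begin{proof}
Let $G=F|F|^{1/2}$, so that $G'=\frac32|F|^{1/2}F'$. Let $M^+$ and $M^-$ be the right and left maximal functions of $|G'|1_I$. The Hardy--Littlewood theorem \cite{hardy} gives $\|M^\pm\|_2\le2\|G'\|_2$.

At the price of a factor $2$, we restrict to pairs with $|F(v')|\le|F(v)|$ and $F(v)\ne0$. For these,
\[
|F(v)|^{1/2}|F(v)-F(v')|\le\tfrac43|G(v)-G(v')| .
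\]
Indeed, by homogeneity this reduces to $1-r\le1-r^{3/2}$ and $1+r\le\frac43(1+r^{3/2})$ for $r\in[0,1]$, and the latter holds since $r-r^{3/2}\le4/27$. Hence, for $v'=v\pm\Delta$,
\[
\frac{|F(v)-F(v')|}\Delta\le\min\Big\{\frac{2|F(v)|}\Delta,\ \frac{4M^\pm(v)}{3|F(v)|^{1/2}}\Big\}.
\]
Since $\int_0^\infty\min\{A/\Delta,B\}^2d\Delta=2AB$, the double integral is at most
\[
\frac{32}3\int_I|F|^{1/2}(M^++M^-)\le64\Big(\int_I|F|\Big)^{1/2}\Big(\int_I|F|(F')^2\Big)^{1/2}.
\]
The inequality of arithmetic and geometric means completes the proof.
\end{proof}

We can now prove the main theorem. It makes no assumption on the decay of the eigenvalues or on the size of the eigenfunctions.

\begin{thm}\label{t:main}
Fix any continuous kernel of infinite rank and any $\gamma>0$. Then
\begin{equation}\label{e:main}
\delta^*\ \ge\ \tfrac1{15}\,e^{-32\Lambda^*}.
\end{equation}
If $\delta^*=0$, then for every $f$ in a dense $G_\delta$ subset of $C(\X)$,
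\[
\limsup_{N\to\infty}\|\hat f_N\|_\infty=\infty\quad\text{almost surely.}
\]
\end{thm}

\begin{proof}
Index $s_j,S,D,\delta,\Lambda$ by the real variable $t=\log(1/\lambda)$, and denote derivatives in $t$ by dots. Then $\dot s_j=s_j(1-s_j)$. The series for $S_t$ and $\dot S_t$ converge uniformly on bounded ranges of $t$. The definition of $\delta$ and Cauchy--Schwarz give
\begin{equation}\label{e:flow}
\dot D_t(x)=\delta_t(x)D_t(x),\qquad \dot S_t(x,y)^2\le\dot D_t(x)\dot D_t(y).
\end{equation}

To prove \eqref{e:main} we may assume $\Lambda^*<\infty$. For $\tau\ge0$ we have $\delta_{t+\tau}\le e^\tau\delta_t$ and $S_{t+\tau}=e^\tau S_t(I+(e^\tau-1)S_t)^{-1}$. The gaps between the values $t=\log(\gamma N)$ tend to zero. Expanding the inverse in a Neumann series, we see that $\delta^*$ and $\Lambda^*$ are also the upper limits along real $t$. Fix $\delta_0>\delta^*$ and $A>\Lambda^*$. Choose $t_0$ such that $\sup_x\delta_t(x)\le\delta_0$ and $\Lambda_t\le A$ for $t\ge t_0$. For $T>t_0$ put
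\[
L(x)=D_T(x)-D_{t_0}(x),\qquad \eta(x)=2\delta_0D_T(x).
\]

Fix $x$ with $L(x)>0$. Then $\dot D_t(x)>0$ for all $t$, and we can use $v=D_t(x)$ as a new time variable. It ranges over an interval $I$ of length $L=L(x)$. Define $F_y\in C^1(I)$ by $F_y(v)=S_t(x,y)$. For numbers $0\le s\le s'\le1$ we have
\[
(s'-s)^2\ge(s'-s)-s(1-s)-s'(1-s').
\]
Apply this to the values of $s_j$ at two times, multiply by $\phi_j(x)^2$ and sum over $j$. By orthonormality and \eqref{e:flow},
\[
\int(F_y(v)-F_y(v'))^2\,d\mu(y)\ge(|v-v'|-\eta)_+ .
\]
If $L>\eta$, direct integration gives
\[
\iint_{I^2}\frac{(|v-v'|-\eta)_+}{(v-v')^2}\,dv\,dv'=2(L+\eta)\log\frac L\eta-4(L-\eta)\ge2L\Big(\log\frac L\eta-2\Big).
\]
The resulting lower bound is trivial if $L\le\eta$. On the other hand, $dv=\dot D_t(x)\,dt$, and \eqref{e:flow} gives $(F_y')^2\,dv\le\dot D_t(y)\,dt$. Applying Lemma~\ref{l:interp} to each $F_y$ and integrating in $y$, we obtain
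\[
2L(x)\Big(\log\frac{L(x)}{\eta(x)}-2\Big)\le32\int_{t_0}^T\!\!\int|S_t(x,y)|\big(\dot D_t(x)+\dot D_t(y)\big)\,d\mu(y)\,dt .
\]
With $0\log0=0$, this also holds when $L(x)=0$.

Now integrate in $x$, and write $\bar L=\int L\,d\mu$ and $\bar\eta=\int\eta\,d\mu$. Since $S_t$ is symmetric, the terms with $\dot D_t(x)$ and $\dot D_t(y)$ contribute equally. The right side is thus at most $64A\bar L$. By Jensen's inequality the left side is at least $2\bar L(\log(\bar L/\bar\eta)-2)$. The rank is infinite, so $\int D_T\,d\mu=\sum_js_j(T)\to\infty$, and $\bar L/\bar\eta\to1/(2\delta_0)$ as $T\to\infty$. Hence $\delta_0\ge e^{-32A}/(2e^2)$. Since $2e^2<15$, this proves \eqref{e:main}.

If $\delta^*=0$, then $\Lambda^*=\infty$. By the uniform boundedness principle, $\sup_N\|S_Nf\|_\infty=\infty$ for every $f$ in a dense $G_\delta$ set. Integrating the first identity in \eqref{e:flow} gives $\bar D_N=N^{o(1)}$, so Lemma~\ref{l:sample}(b) applies. For each such $f$, therefore, $\|\hat f_N\|_\infty\to\infty$ in probability along a subsequence, and almost surely along a further subsequence.
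\end{proof}

\begin{corol}\label{c:main}
Suppose that a fixed GP prior is uniformly consistent. Then $\delta^*>0$. Calibration fails at every $f\in\HH$ and at prior-almost every $f$. Along some sequence of sample sizes and test points, $\vnet/\vgp\to1-\delta^*<1$ in probability.
\end{corol}

\begin{proof}
A kernel of finite rank confines $\hat f_N$ to a proper closed subspace of $C(\X)$, so it is not uniformly consistent. Now apply Theorem~\ref{t:main} and Lemma~\ref{l:cover}.
\end{proof}

For the kernels used in RBF networks we can say more. In the rest of this section, $\X\subset\R^d$ is compact and convex with nonempty interior, and $\mu$ has a continuous, strictly positive density $p$ on $\X$. By a \emph{radial kernel} we mean
\[
k(x,y)=\int e^{i\omega\cdot(x-y)}\varrho(|\omega|)\,d\omega,
\]
where $\varrho\ge0$ is nonincreasing and $\varrho(|\cdot|)$ is integrable. Gaussian, Mat\'ern and inverse multiquadric kernels are of this form.

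\begin{thm}\label{t:radial}
Assume (F) or (T), with radial kernels, and let $x$ be an interior point of $\X$. If the GP is consistent at $x$, then $\liminf_N\delta_N(x)>0$. In particular, $\liminf_N\cov_N(0,x)>0.95$.
\end{thm}

\begin{proof}
The last claim follows from the first by Lemma~\ref{l:sample}(a). Take $x=0$. Suppose that $\delta=\delta_N(0)\to0$ along a subsequence, and restrict to it. Let $\ell_N(f)=\ip{\hat u}f_N$. Consistency for $f$ and for the zero function gives $\ell_N(f)\to f(0)$ in probability. Since $|\ell_N(f)|\le(1+o_P(1))\sqrt D\|f\|_\mu$, and $\|f\|_\mu$ can be arbitrarily small while $f(0)=1$, we have $D\to\infty$.

\emph{Step 1: rescaling.} Let $r=(Dp(0))^{-1/d}$, which tends to zero, and
\[
W_N(z)=\frac{u(rz)}D\sqrt{\frac{p(rz)}{p(0)}}\quad\text{if }rz\in\X,\qquad W_N(z)=0\quad\text{otherwise.}
\]
Then $\|W_N\|_2^2=1-\delta$ in $L^2(\R^d)$.

Let $Q=\theta O$ with $0<\theta\le1$ and $O\in SO(d)$. Suppose that $Ty=Qy+r\zeta$ maps $\X$ into itself. A function $g(y)=\int e^{i\omega\cdot y}a(\omega)\,d\omega$ has squared norm $\int|a|^2/\varrho(|\omega|)$ in the Hilbert space of $k$ on $\R^d$. The squared norm of $g\circ T$ is $\theta^{-d}\int|a|^2/\varrho(\theta|\omega|)$. Since $\varrho$ is nonincreasing, $J(u\circ T)\le\theta^{-d}J(u)$. In the reproducing identity
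\[
u(r\zeta)=\ip u{u\circ T}_\mu+\lambda J(u,u\circ T),
\]
the last term is therefore at most $\theta^{-d/2}\delta D$ in absolute value. Changing variables, we get
\begin{equation}\label{e:sim}
\Big|\frac{u(r\zeta)}D-\int W_N(z)W_N(Qz+\zeta)\,dz\Big|\le\theta^{-d/2}\Big(\delta+\sup_{y\in\X}\Big|\sqrt{\tfrac{p(y)}{p(Ty)}}-1\Big|\Big).
\end{equation}
For $\zeta=0$ we have $u(0)=D$. So whenever $Q\X\subset\X$,
\begin{equation}\label{e:inv}
\|W_N-W_N\circ Q\|_2^2\le\varpi(Q)+2\theta^{-d/2}\delta,
\end{equation}
where $\varpi(Q)$ does not depend on $N$ and tends to zero as $Q\to I$.

Next take $Q=\theta I$ with $\theta<1$. Since $0$ is interior, \eqref{e:sim} applies to all $|\zeta|\le R$ once $N$ is large. Use \eqref{e:inv} to replace $W_N(z)$ by $W_N(\theta z)$ in \eqref{e:sim}. Letting $N\to\infty$ and then $\theta\to1$ gives, for every $R$,
\begin{equation}\label{e:auto}
\sup_{|\zeta|\le R}\Big|W_N(\zeta)-\int W_N(z)W_N(z+\zeta)\,dz\Big|\longrightarrow0 .
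\end{equation}

\emph{Step 2: the sequence $(W_N)$ is precompact in $L^2(\R^d)$.} Fix $\varepsilon>0$. Let $\pi$ be a smooth probability density for Haar measure on the group $(0,\infty)\times SO(d)$, supported near $\theta I$ for some $\theta<1$. If $\theta$ is close to $1$ and the support is small, every $Q$ in it satisfies $Q\X\subset\X$ and $\varpi(Q)\le\varepsilon^2/2$. By \eqref{e:inv}, the average $V_N=\int W_N\circ Q\ \pi(Q)\,dQ$ satisfies $\|V_N-W_N\|_2\le\varepsilon$ for large $N$.

By invariance of Haar measure, the derivatives of $V_N$ along $z\cdot\nabla$ and $z_i\partial_j-z_j\partial_i$ fall on $\pi$. They are thus bounded in $L^2$, uniformly in $N$. The identity
\[
|z|^2\partial_j=z_j\,(z\cdot\nabla)+\sum_iz_i(z_i\partial_j-z_j\partial_i)
\]
yields $\||z|\nabla V_N\|_{L^2(\R^d\setminus\{0\})}\le C_\varepsilon$. By Rellich's theorem, $(V_N)$ is precompact in $L^2$ of every annulus. Near the origin, \eqref{e:auto} gives $|W_N|\le1+o(1)$.

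It remains to bound the tails. Let $\chi_R$ be the uniform probability density on the ball of radius $R$. By \eqref{e:auto},
\[
\|W_N*\chi_R\|_2^2=\int W_N\,(\chi_R*\chi_R)+o(1)\le\|\chi_R\|_2+o(1).
\]
For $M>2R$, the gradient bound gives $\|V_N-V_N*\chi_R\|_{L^2(|z|>M)}\le2C_\varepsilon R/M$. Hence
\[
\limsup_N\|W_N\|_{L^2(|z|>M)}\le2\varepsilon+2C_\varepsilon R/M+\|\chi_R\|_2^{1/2}.
\]
This is less than $3\varepsilon$ if we choose $R$ large and then $M$ large. As $\varepsilon$ was arbitrary, $(W_N)$ is totally bounded.

\emph{Step 3: the limit is an ideal filter.} Pass to a subsequence with $W_N\to W$ in $L^2$. Then $\|W\|_2=1$, and by \eqref{e:auto} the Fourier transform satisfies $\widehat W=|\widehat W|^2$. So $\widehat W$ is the indicator of a set of finite positive measure. It has no continuous version, and therefore $W\notin L^1$.

Given any $A$, choose $G\in C_c(\R^d)$ with $|G|\le1$ and $\int GW>A$. Let $g_N=G(\cdot/r)$. Then $\ip u{g_N}_\mu\to\int GW$, and $\ip u{g_N}_N$ has variance at most $D/N\to0$. Also $\|g_N\|_N^2=O_P(1/D)$, so $\ip{\hat u-u}{g_N}_N=o_P(1)$ by Lemma~\ref{l:sample}(a). Thus $\PP(\ell_N(g_N)>A)\to1$.

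However, the $\ell_N$ are continuous linear maps from $C(\X)$ to the space of random variables with convergence in probability, and they converge pointwise. By the Banach--Steinhaus theorem for maps into a topological vector space \cite[Theorem 2.6]{rudin}, they are equicontinuous. So the family $\{\ell_N(g):\|g\|_\infty\le1,\ N\ge1\}$ is bounded in probability. This is a contradiction for large $A$.
\end{proof}

These theorems would say little if calibration never occurred. It occurs for the most common kernel.

\begin{thm}\label{t:gauss}
Let $k_N(x,y)=\exp(-c_N^2|x-y|^2)$, with $c_N=c_1N^a$ and $\gamma_N=\gamma_1N^\beta$. Assume $c_1,\gamma_1>0$, $0\le a<1/d$ and $\beta>ad-1$. Then $\bar D_N\le N^{ad+o(1)}$, so that (T) holds, and $\sup_{x\in\X}\delta_N(x)\to0$.
\end{thm}

\begin{proof}
Write $c=c_N$, and note that $\lambda c^d\to0$. Translate the test point to the origin. All bounds below are uniform in its position, because $\X$ is compact. The functions
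\[
e_\nu(y)=e^{-c^2|y|^2}(\sqrt2\,cy)^\nu/\sqrt{\nu!},\qquad\nu\in\mathbb N_0^d,
\]
form an orthonormal basis of $H$ \cite{shs}. The constant $1$ has a pointwise expansion in them with coefficients in $[0,1]$. Indeed, in each coordinate the nonzero coefficients are $\sqrt{(2j)!}/(2^jj!)$.

Let $h=u/\sqrt D$, so that $\|h\|_\lambda=1$ and $h(0)=\sqrt D$. We can write $h=b+g$ with $\|g\|_H\le\lambda^{-1/2}$, and then $|b|\le1+\lambda^{-1/2}$. So, once $\lambda\le1$,
\[
h=\sum_\nu h_\nu e_\nu,\qquad|h_\nu|\le3\lambda^{-1/2},\qquad h_0=\sqrt D .
\]
Let $0<\rho\le\min\{1,c_1\}$. For $z\in\X$ the point $\rho z/c$ lies in $\X$, and
\[
e^{\rho^2|z|^2}h(\rho z/c)=\sum_\nu h_\nu(\sqrt2\,\rho z)^\nu/\sqrt{\nu!}.
\]
The left side has norm at most $C(c/\rho)^{d/2}$ in $L^2(\X,dz)$. The terms with $|\nu|\ge m$ sum to at most $C_m\rho^m\lambda^{-1/2}$ in absolute value. All norms on polynomials of degree less than $m$ are equivalent, so
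\begin{equation}\label{e:coef}
\rho^{|\nu|}|h_\nu|\le C_m\big((c/\rho)^{d/2}+\rho^m\lambda^{-1/2}\big),\qquad|\nu|<m .
\end{equation}
Taking $\nu=0$ and $\rho=\lambda^{1/(2m)}$ gives $\bar D\le C_mc^d\lambda^{-d/(2m)}$ for every $m$. This is the first claim. Multiplying \eqref{e:coef} by $\sqrt\lambda\,\rho^{-|\nu|}$ and letting $N\to\infty$, then $\rho\to0$, shows that $\lambda h_\nu^2\to0$ for each $\nu$.

For $0<\theta<1$, consider the function
\[
h^\theta(y)=\sum_\nu\theta^{|\nu|}h_\nu e_\nu(y)=e^{-c^2(1-\theta^2)|y|^2}h(\theta y).
\]
By dominated convergence, $\lambda J(h^\theta)\le\sum_\nu\theta^{2|\nu|}\lambda h_\nu^2\to0$. Since $\theta\X\subset\X$ and $p$ is uniformly continuous and positive, $\|h^\theta\|_\mu^2\le K_\theta\|h\|_\mu^2=K_\theta(1-\delta)$, where $K_\theta\to1$ as $\theta\to1$. Finally, $h^\theta(0)=\sqrt D$ forces $\|h^\theta\|_\lambda\ge1$. Therefore $1\le K_\theta(1-\delta)+o(1)$, and we let $\theta\to1$.
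\end{proof}

\begin{corol}\label{c:gauss}
Consider the Gaussian kernel.
\begin{itemize}
\item[(a)] With fixed hyperparameters, the GP is calibrated at every $f\in\HH$, and $\vnet/\vgp\to1$ in probability along every sequence of test points.
\item[(b)] Let $\sigma>d/2$, $c_N=N^{1/(2\sigma)}$ and $\gamma_N=c_N^d$. Then $\cov_N(f,x)\to0.95$ uniformly in $x\in\X$ and in $f$ from any ball of the Sobolev space $H^\sigma(\R^d)$. The intervals have length $N^{-(\sigma-d/2)/(2\sigma)+o_P(1)}$.
\item[(c)] No tuning in Theorem~\ref{t:gauss} is consistent at any interior point.
\end{itemize}
\end{corol}

\begin{proof}
Given Theorem~\ref{t:gauss}, part (a) follows from Lemma~\ref{l:cover} and part (c) from Theorem~\ref{t:radial}.

For (b), let $f$ and $x$ depend on $N$, and write $c=c_N$. We have $D\ge\|k(x,\cdot)\|_\lambda^{-2}\ge c^d/C$. Together with the upper bound on $\bar D$, this gives the length. Let $g$ be the part of $f$ with frequencies $|\omega|\le Mc$. Plancherel's theorem and Cauchy--Schwarz give
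\begin{gather*}
J(g)\le Ce^{M^2/4}c^d,\qquad\|f-g\|_\mu\le CM^{-\sigma}N^{-1/2},\\
\|f-g\|_\infty\le CM^{d/2-\sigma}\sqrt{c^d/N}.
\end{gather*}
The conditional bias is $-\lambda J(\hat u,g)+\ip{\hat u}{f-g}_N-(f-g)(x)$. Divide it by $\sqrt{D/N}$. By Lemma~\ref{l:sample}(a) and $\delta\to0$, the three terms are $o_P(1)$, $O_P(M^{-\sigma})$ and $O(M^{d/2-\sigma})$. Since $M$ is arbitrary, $(\hat f_N(x)-f(x))/\sqrt{\vgp}$ is asymptotically standard normal.
\end{proof}

\section{Discussion and Limitations}

These results settle, for pointwise error bars, when the network of \cite{mfgm} is equivalent to the GP with the same prediction. For the Gaussian kernel, which is the case considered there, the two are asymptotically equivalent. For a uniformly consistent kernel they never are.

The obstruction is not an artefact of testing coverage at very smooth functions. Corollary~\ref{c:main} also covers almost every draw from the prior. Moreover, given the inputs, the ratio of the sampling variance to $\vgp$ does not depend on $f$. So when $\delta^*>0$, there is no $f$ for which the posterior law and the conditional sampling law of the error merge along every sequence of test points. The bias term is inessential as well. For KRR with $k(x,x)>0$ on $\X$, Theorem~\ref{t:main} and the coverage statements of Lemma~\ref{l:cover} hold with the same proofs, after replacing $\HH$ by $H$, omitting the centring and deleting $\phi_0$.

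There are several limitations. Our notion of consistency concerns all continuous functions, and its failure is compatible with consistency in $L^2$ and with good uniform rates for smoother targets \cite{hl}. Corollary~\ref{c:gauss} concerns test points in the support of the inputs and targets of the stated smoothness, so it does not remove the overconfidence described in \cite{ko}. The noise is Gaussian with known variance. The hyperparameters are deterministic, and we prove nothing about empirical or hierarchical Bayes procedures. We have not optimized the constants in \eqref{e:main}.

\section{Illustrative examples}

The first example shows that \eqref{e:main} has the right form and that the network escapes the obstruction. The second explains the hypotheses of the two impossibility theorems.

\subsection{Comparison of the network and the GP for spline kernels}

Let $\X=\R/\mathbb Z$ with the uniform measure. For an integer $n\ge2$, let
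\[
k(x,y)=\sum_{j\ne0}j^{-2n}e^{2\pi ij(x-y)}.
\]
Then $S_N$ is the Fourier multiplier $M(\lambda^{1/(2n)}j)$, where $M(\omega)=1/(1+\omega^{2n})$. Since $M(1-M)=-\omega M'/(2n)$, Riemann sums give
\[
\bar D_N\asymp N^{1/(2n)},\qquad\delta_N(x)\to\frac{\int M(1-M)}{\int M}=\frac1{2n}.
\]
For $n=2$, Lemma~\ref{l:cover} recovers the limiting coverage $0.976$ of \cite{ybp}.

We have $\|M\|_1+\|M'\|_1\le C$ and $\|M''\|_1\le Cn$, with an absolute constant $C$. Hence $|\widehat M(z)|\le C\min\{1,|z|^{-1},nz^{-2}\}$, and Poisson summation gives $\Lambda_N\le C\log n$. Thus
\[
\Lambda^*\le C\log(1/\delta^*)
\]
along a family with $\delta^*\to0$. So \eqref{e:main} is optimal apart from its numerical constants.

The operators $S_N$ are uniformly bounded and converge to the identity on trigonometric polynomials. By Lemma~\ref{l:sample}(b), LS-SVR with this kernel is uniformly consistent. By Lemmas~\ref{l:sample} and~\ref{l:cover}, the network intervals $\hat f_N(x)\pm q\sqrt{\vnet(x)}$ have coverage tending to $0.95$, uniformly in $x$, for every $f\in\HH$. The network therefore has both properties, which no fixed GP prior has.

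\subsection{Predictions with Franklin priors}

Let $\phi_0=1,\phi_1,\dots$ be the Franklin system on $[0,1]$ with Lebesgue measure. It is orthonormal, it is a Schauder basis of $C[0,1]$, and $\|\phi_j\|_\infty=O(\sqrt j)$ \cite{ks}.

First take $\kappa_j=e^{-j}$. By summation by parts, $S_N$ is a convex combination of partial sum operators, with weights that move to infinity. Also $\bar D_N=O(\log^2N)$, so this prior is uniformly consistent. Yet
\[
\frac{\int\delta_ND_N\,d\mu}{\int D_N\,d\mu}=\frac{\sum_js_j(1-s_j)}{\sum_js_j}=O\Big(\frac1{\log N}\Big).
\]
Thus the supremum in $\delta^*$ cannot be replaced by this average, and Theorem~\ref{t:main} cannot be read off the eigenvalues.

Next take $k_N(x,y)=\sum_{1\le j\le\log N}\phi_j(x)\phi_j(y)$ and $\gamma=1$. This sequence is uniformly consistent for the same reason, and $\sup_x\delta_N(x)\le1/N$. For priors that change with $N$, some structural assumption, such as the radial one in Theorem~\ref{t:radial}, is therefore necessary.

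\section{Conclusion}

A fixed Gaussian process prior can give asymptotically exact error bars uniformly over the domain, or a posterior mean that converges uniformly for every continuous function, but not both. The two properties are traded at a logarithmic rate, and for radial kernels the conflict appears at every interior point. The data-dependent network of \cite{mfgm} avoids it, and so does something that no such prior can imitate.

Two questions remain. One is the best constant in the exponent of \eqref{e:main}. The other is whether a hierarchical prior over radial kernels can have both properties.

\end{document}
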